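# An All-or-Nothing Threshold for Off-Line Signature Verification in the White Noise Curvature Model

Claude

*Autonomous unpublished manuscript*

In the curvature model for off-line signature verification, a stroke is generated by adding white noise of level $\sigma$ to a curvature function, and inference proceeds as if the tangent angle were observed. We determine when a gray-level image justifies this. A single smooth stroke, with known length and starting point and a uniformly random initial direction, is drawn with a round pen of radius $\delta$ and observed in additive Gaussian white noise. As $\delta\to0$, there is a sharp transition at the contrast $s_c^{1/2}\sigma^{1/3}\delta^{1/6}$, where $s_c$ depends only on the pen profile. Below it by any fixed factor, the image is asymptotically indistinguishable from a blank page. Above it by any fixed factor, the tangent angle and $\sigma$ can be estimated consistently, even though the stroke may cross itself. Both statements are uniform over $L^2$-bounded sets of curvatures. For known $\sigma$ and an $L^2$-compact set of curvatures, an image above the threshold is asymptotically equivalent, in Le Cam's sense, to exact observation of the curve. The critical case is left open.

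KEY WORDS: Asymptotic equivalence; Curve detection; Directed polymer; Elastica; Gaussian shift experiment; Phase transition.

## 1. INTRODUCTION

A document examiner sees ink on paper, not the path of a pen. The line has a width, it may have faded, and it may cross itself. Statistical models of handwriting, in contrast, describe ideal curves. It is therefore important to know how much of the information in the curve survives in the image.

McKeague (2005) modeled a stroke by superimposing white noise on a writer's curvature function, and showed that observing the resulting curve amounts to a Gaussian shift experiment. Without the drift, this is the random curve underlying the elastica of Mumford (1994). The likelihood and the forgery test in McKeague's article both use the tangent angle, which was extracted from each image by hand and smoothed. The image itself was not modeled. The noise level was treated as a tuning parameter, because the two estimators that were tried had large biases in opposite directions. This leaves open when the Gaussian shift likelihood is the right one for off-line data, and what can be learned when it is not.

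Limits on finding faint curves have been studied in several settings. Yuille and Coughlan (2000) identified a phase transition for road tracking when the candidate roads form a tree. Arias-Castro, Candès, Helgason, and Zeitouni (2008) found the threshold for a hidden path in a binary tree, and detection rates for an oriented lattice. Arias-Castro, Donoho, and Huo (2006) obtained rates for smooth filaments in point clouds, and Ofir et al. (2020) derived contrast thresholds for curved edges by counting candidate curves. Kim and Lamacraft (2024) and McCulloch and Nahum (2026) studied the tracking of a random walk by the methods of statistical physics. To our knowledge, neither a sharp threshold nor an asymptotic equivalence has been proved for the image of a curve from the curvature model.

We prove both for one smooth stroke, drawn with a thin round pen from a known point in a random direction and observed in Gaussian white noise. There is a critical contrast, which does not depend on the curvature or the length of the stroke. Below it the image carries no information in the limit. Above it the image carries as much information about a curvature in a compact class as the exact curve does. There is no intermediate range of contrasts, on the scale of the threshold, in which a stroke can be detected but not read.

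The main difficulty is to show that the two regimes meet. The closest earlier result is the theorem of Junk and Lacoin (2024, 2025) that two critical temperatures of a directed polymer coincide. It concerns random walks in an independent lattice environment, and does not apply here. The position of the pen is not a Markov process, strokes with different directions share the same image noise, and the curve can turn back. We borrow their scanning argument, but replace their localization analysis with a bound on a fractional power of the likelihood ratio followed by analytic interpolation. A multiscale comparison inequality then carries the result from a linearized model to the planar curve.

Section 2 sets out the image model and the main theorem, and Section 3 applies it to verification. Section 4 describes the limitations. All proofs of the main theorem are in the Appendix.

## 2. STATISTICAL MODEL

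### 2.1 Preliminaries

A stroke is a unit-speed curve of known length $\tau$,
$$
\alpha(u)=\int_0^u(\cos\theta(v),\sin\theta(v))\,dv,\qquad \theta(u)=\varphi+Z(u),
$$
where
$$
dZ(u)=\kappa(u)\,du+\sigma\,dW(u),\qquad Z(0)=0,\quad u\in[0,\tau]. \tag{1}
$$
Here $\kappa\in L^2[0,\tau]$ is the underlying curvature, $\sigma>0$, and $W$ is a standard Brownian motion. The initial direction $\varphi$ is uniform on $[0,2\pi)$ and independent of $W$. Observing $\alpha$ is equivalent to observing $\varphi$ and $Z$, and (1) is McKeague's Gaussian shift experiment.

We write $\|\cdot\|$ for $L^2$ norms and $d_{TV}$ for total variation distance. Two experiments with the same parameter set are *asymptotically equivalent* if each can be transformed into the other, by a randomization that does not depend on the parameter, with a total variation error tending to 0 uniformly (see Brown and Low 1996).

### 2.2 Observation Model

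The pen is a Lipschitz, radially symmetric probability density $\psi$ supported in the unit disk. Its cross section is $\phi(x)=\int\psi(y,x)\,dy$. A pen of radius $\delta$ deposits the ink
$$
I(\mathbf p)=\delta^{-2}\int_0^\tau\psi\Big(\frac{\mathbf p-\alpha(u)}{\delta}\Big)\,du,\qquad \mathbf p\in\mathbb R^2 .
$$
We observe
$$
Y=aI+\xi, \tag{2}
$$
where $\xi$ is standard Gaussian white noise on $\mathbb R^2$, independent of the stroke. Up to a constant, the *contrast* $a=a_\delta$ is the signal-to-noise ratio of a $\delta\times\delta$ pixel on the stroke. Let $P_\kappa$ be the law of $Y$, and let $Q$ be the law of the blank page $\xi$.

### 2.3 The Critical Contrast

Put
$$
\ell=(\delta/\sigma)^{2/3},\qquad \epsilon=\delta/\ell=\sigma\ell^{1/2}=(\sigma^2\delta)^{1/3},\qquad s=a^2/\epsilon .
$$
The stroke departs from its tangent by one pen width over the distance $\ell$, which is the deflection length of Odijk (1983). Use coordinates $\mathbf p=(\ell t,\delta x)$, and rescale $Y$ so that the noise remains standard. If the point at arc length $\ell v$ has coordinates $(t(v),x(v))$, then the signal $aI$ becomes
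$$
h(t,x)=\frac{\sqrt s}{\epsilon}\int\psi\Big(\frac{t-t(v)}{\epsilon},\,x-x(v)\Big)\,dv. \tag{3}
$$
For a short, nearly horizontal arc, this suggests the *reference model*
$$
h(t,x)=\sqrt s\,\phi(x-X_t),\qquad X_t=\int_0^tW(v)\,dv. \tag{4}
$$
For $A\subset[0,\infty)$, let $D_s(A)$ be the Kullback–Leibler divergence from $Q$ of the law of $h\mathbf 1_{\{t\in A\}}+\xi$ in this model. Define
$$
f(s)=\lim_{n\to\infty}\frac{D_s[0,n]}{n},\qquad s_c=\sup\{s:f(s)=0\}.
$$
We show in the Appendix that the limit exists and is nondecreasing in $s$, and that
$$
\tfrac12\|\phi\|^{-2/3}\le s_c\le4\|\phi'\|^{2/3}\|\phi\|^{-8/3}. \tag{5}
$$
The *critical contrast* is
$$
a_c=s_c^{1/2}\sigma^{1/3}\delta^{1/6}.
$$

**Theorem 1.** *Fix $\sigma$, $\tau$, $\psi$, and a bounded set $\mathcal K\subset L^2[0,\tau]$, and let $\delta\to0$.*

*(a) If $\limsup a/a_c<1$, then $\sup_{\kappa\in\mathcal K}d_{TV}(P_\kappa,Q)\to0$.*

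*(b) If $\liminf a/a_c>1$, then there are estimators $\hat Z$ and $\hat\sigma$, constructed without knowledge of $a$, $\sigma$, or $\kappa$, such that*
$$
\|\hat Z-Z\|_\infty\to0\quad\text{and}\quad\hat\sigma\to\sigma
$$
*in probability, uniformly over $\mathcal K$. If, in addition, $\mathcal K$ is relatively compact and $a$ and $\sigma$ are known, then $(P_\kappa:\kappa\in\mathcal K)$ is asymptotically equivalent to the Gaussian shift experiment (1).*

## 3. APPLICATION

Suppose that we have independent images of $N$ strokes with curvatures $\kappa_1,\dots,\kappa_N\in\mathcal K$. The last is questioned, and the others are known to be authentic. A verification problem consists of two nonempty sets $H_0,H_1\subset\mathcal K^N$. For example, $H_0$ might state that all of the $\kappa_i$ are time-warped versions of one baseline curvature.

Time warping fits the assumptions of Theorem 1. Let $\kappa$ range over a compact subset of $C[0,\tau]$, and let $\varrho$ range over all nondecreasing maps of $[0,\tau]$ into itself. By Helly's selection theorem and bounded convergence, the functions $\kappa\circ\varrho$ form a relatively compact subset of $L^2$.

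Let $e_\delta$ be the minimax sum of the two error probabilities for tests based on the images. Let $e$ be the same quantity for tests based on the exact curves.

**Corollary 1.** *Let $N$ be fixed, let $\mathcal K$ be relatively compact, and let $a$ and $\sigma$ be known and common to the images. Then $e_\delta\to1$ if $\limsup a/a_c<1$, and $e_\delta\to e$ if $\liminf a/a_c>1$.*

This follows by applying Theorem 1 to each image, because total variation errors add over independent components. Off-line verification is thus asymptotically either no better than guessing or as accurate as verification from the exact curves.

McKeague's forgery index averages the angle between two velocity vectors after their initial directions are aligned. It is a Lipschitz function of the processes $Z$ in the uniform norm. Above the threshold it can therefore be computed from the images with vanishing error, and the noise level needed to calibrate it can be estimated from a single image.

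## 4. DISCUSSION

Theorem 1 identifies the range of contrasts in which the Gaussian shift likelihood describes the image (2). Part (a) also holds for pixelated or thresholded versions of the image, and when the starting point is unknown. In part (b), the starting point serves to locate the search region and to tell the two ends of the stroke apart.

Several questions remain. The theorem does not cover $a/a_c\to1$, and $s_c$ is not known in closed form. We give no rate for $\hat Z$ or $\hat\sigma$, and the step that orders the recovered points into a curve uses compactness and is not a practical algorithm. The model excludes cusps, pen lifts, saturation of the ink, and correlated paper noise. Finally, the exact curve here is parameterized by arc length, so nothing is claimed about recovering pen speed or pressure.

## APPENDIX: PROOFS

Throughout, $C$ and $c$ are positive constants that may change from line to line. They do not depend on $\delta$ or on the lengths $m,n,r$. A quantity is *negligible* if it is $O(\epsilon^K)$ for every $K$.

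### A.1 Gaussian Mixtures

Let $h\ge0$ be a random element of $L^2(\mathbb R^2)$, independent of $\xi$, with $\|h\|^2\le\mathcal E$. The law of $Y=h+\xi$ has likelihood ratio
$$
\Lambda_h=E_h\exp\{Y(h)-\|h\|^2/2\}
$$
with respect to $Q$, where $E_h$ averages over $h$ only. Its divergence is $D(h)=E_Q\Lambda_h\log\Lambda_h\le\mathcal E/2$. For a region $A$, write $D(A)=D(h\mathbf 1_A)$, and let $Y_A$ be the image restricted to $A$. We write $D(A\mid\mathcal F)$ when the law of $h$ is conditioned on $\mathcal F$.

**Lemma A.1.** *Let $h$ and $g$ be signals of this kind.*

*(i) If $h\le g$, then $E_Q\Phi(\Lambda_h)\le E_Q\Phi(\Lambda_g)$ for every convex $\Phi$ of polynomial growth.*

*(ii) Under any coupling, $|D(h)-D(g)|\le\mathcal E^{1/2}E\|h-g\|$. In particular, changing the law of $h$ by $\eta$ in total variation changes $D$ by at most $2\mathcal E\eta$.*

*(iii) The function $s\mapsto D(\sqrt s\,h)$ is convex and nondecreasing. For disjoint regions $A_j$,*
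$$
\sum_j\{D(h)-D(A_j^c)\}\le\frac{d}{ds}D(\sqrt s\,h)\Big|_{s=1}.
$$

*(iv) For disjoint $A$ and $B$, $D(A\cup B)=D(A)+E\,D(B\mid Y_A)$. If $\mathcal F$ is information about the signal that determines $h\mathbf 1_A$, then*
$$
D(A)+D(B)\le D(A\cup B)\le D(A)+E\,D(B\mid\mathcal F).
$$
*If $U$ is discrete with entropy $H(U)$, then $E\,D(B\mid U)\le D(B)+H(U)$.*

*(v) If $T$ is a linear contraction of $L^2$, then $D(Th)\le D(h)$.*

*(vi) If the law of $g$ is at most $M$ times the law of $h$, then $E_Q|\Lambda_g-1|\le ME_Q|\Lambda_h-1|$ and*
$$
D(g)\le\Gamma(M)D(h)\le D\big(\Gamma(M)^{1/2}h\big),\qquad \Gamma(M)=M^2\big(1+4\sqrt{1-1/M}\big).
$$

*Proof.* Parts (i)–(iii) are forms of the inequality of Kahane (1985) and the identity of Guo, Shamai, and Verdú (2005). For a differentiable family $h_v$, put $\Lambda_v[k]=E_h[k\exp\{Y(h_v)-\|h_v\|^2/2\}]$. Gaussian integration by parts gives
$$
\frac d{dv}E_Q\Phi(\Lambda_{h_v})=E_Q\big[\Phi''(\Lambda_{h_v})\,\langle\Lambda_v[h_v],\Lambda_v[\dot h_v]\rangle\big].
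$$
With $h_v=(1-v)h+vg$ and smooth approximation of $\Phi$, this proves (i). With $\Phi(z)=z\log z$ and $Y_v=h_v+\xi$, it becomes
$$
\frac d{dv}D(h_v)=E\langle E(h_v\mid Y_v),E(\dot h_v\mid Y_v)\rangle,
$$
which proves (ii). For $h_v=h\mathbf 1_{A^c}+\sqrt v\,h\mathbf 1_A$, the derivative is $\frac12E\|E(h\mathbf 1_A\mid Y_v)\|^2$. This is nondecreasing in $v$, because $Y_v$ can be simulated from $Y_{v'}$ when $v'>v$. Convexity follows, as does
$$
D(h)-D(A^c)\le\tfrac12E\|E(h\mathbf 1_A\mid Y)\|^2.
$$
Summing over the $A_j$ proves (iii).

Part (iv) follows from the chain rule, the convexity of divergence, and the bound of the mutual information between $U$ and $Y_B$ by $H(U)$. For (v), apply $T$ to $Y$ and add independent noise with covariance $\mathrm{Id}-TT^*$.

For (vi), put $\lambda=1/M$. The law of $h$ is a mixture that gives weight $\lambda$ to the law of $g$. Replacing the other component by the zero signal and using (i), we obtain
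$$
E_Q\Phi(1+\lambda(\Lambda_g-1))\le E_Q\Phi(\Lambda_h).
$$
The choice $\Phi(z)=|z-1|$ gives the first claim. Next take $\Phi(z)=z\log z-z+1$, so that
$$
\Phi(1+y)=y^2\omega(y),\qquad \omega(y)=\int_0^1\frac{1-t}{1+ty}\,dt .
$$
For $y\ge0$ we have $\omega(y)\le\omega(\lambda y)$. For $-1\le y<0$ we have $\omega(\lambda y)\ge1/2$ and
$$
\omega(y)-\omega(\lambda y)\le\int_0^1\frac{1-\lambda}{1-\lambda t}\,dt\le2\sqrt{1-\lambda}.
$$
Hence $\Phi(1+y)\le\Gamma(M)\Phi(1+\lambda y)$, which gives $D(g)\le\Gamma(M)D(h)$. The last inequality follows from (iii). ∎

### A.2 The Reference Model

The *state* $(X_t,W(t))$ is Markov. Write $\Lambda(A)$ for the likelihood ratio on the time set $A$, and $\Lambda_n=\Lambda[0,n]$.

The noise is invariant under $(t,x)\mapsto(t,x-b(t))$ for any deterministic function $b$. Adding $b$ to $X$ therefore leaves the law of $\Lambda(A)$ unchanged, so the initial state is irrelevant when it is known. By Jensen's inequality, adding an independent random function to $X$ cannot increase $E_Q\Lambda(A)^p$ for $p\ge1$.

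By Lemma A.1(iv), $D_s[0,n]$ is subadditive. Thus $f(s)$ exists and equals $\inf_nD_s[0,n]/n$. It is nondecreasing by Lemma A.1(iii).

#### Proof of (5)

Let $R(x)=\int\phi(y)\phi(x+y)\,dy$, so that $0\le R\le\|\phi\|^2$ and $\int R=1$. For an independent copy $\tilde X$ of $X$,
$$
E_Q\Lambda(A)^2=E\exp\Big\{s\int_AR(X_t-\tilde X_t)\,dt\Big\}.
$$
From any initial states,
$$
E\,R(X_t-\tilde X_t)\le\min\{\|\phi\|^2,(4\pi t^3/3)^{-1/2}\},
$$
and the integral of this bound over $t>0$ is less than $2\|\phi\|^{2/3}$. Expand the exponential and apply the Markov property to the time-ordered integrals. For $s\le s_0=\frac12\|\phi\|^{-2/3}$, this gives
$$
E_Q\Lambda_n^2\le C,\qquad E_Q(\Lambda[n,2n]-1)^2\le Cn^{-1/2}. \tag{A.1}
$$
Hence $f(s_0)=0$.

For the upper bound, let $k^4=s\|\phi'\|^2$. Let $\tilde X$ track $X$ by adding to its slope the drift $b=-k^2\Delta-\sqrt2k\Delta'$, where $\Delta=\tilde X-X$ and the driving Brownian motions are independent. Given $X$, the law of $\tilde X$ has divergence $\frac12E(\int_0^nb^2\,dt\mid X)$ from the reference law. The Gibbs variational inequality gives
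$$
D_s[0,n]\ge\tfrac12s\|\phi\|^2n-\tfrac12E\int_0^n(k^4\Delta^2+b^2)\,dt.
$$
The process $\frac12(\sqrt2k^3\Delta^2+2k^2\Delta\Delta'+\sqrt2k\Delta'^2)$ is nonnegative and starts at 0. By Itô's formula its drift is $\sqrt2k-\frac12(k^4\Delta^2+b^2)$. Therefore $f(s)\ge\frac12s\|\phi\|^2-\sqrt2k$, which is positive when $s$ exceeds the upper bound in (5). ∎

**Proposition A.1.** *For each $s<s_c$ there are $C$ and $c_0\in(0,1]$ such that, for all real $n\ge2$ and $1\le m\le n$,*
$$
D_s[0,n]\le C\log n,\qquad D_s[m,m+n]\le C(n/m)^4n^{-c_0}.
$$

*Proof.* Fix $\bar s\in(s,s_c)$. Steps 1–3 are carried out at $\bar s$, where $f=0$.

*Step 1: Logarithmic divergence.* Let $U$ be the state at time $n$, rounded to the grid $n^{-2}\mathbb Z^2$. Then $H(U)\le C\log n$. Restarting the path from $U$ changes the signal on $[n,2n]$ by $O(n^{-1/2})$ in $L^2$. Lemma A.1(ii) and (iv) give
$$
D[0,2n]\ge D[0,n]+D[n,2n]\ge2D[0,n]-C\log n .
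$$
Iterating, we obtain $D[0,n]\le nf(\bar s)+C\log n=C\log n$. This also proves the first claim.

*Step 2: A moment of order greater than 1.* We adapt the scan of Junk and Lacoin (2024). Let $P$ be the law of the data in the reference model. Suppose that $P(\Lambda_n>y)\ge1/j$ for some large integer $j\ge n$. Put $N=4jn$, and divide $[0,N]$ into $4j$ blocks of length $n$.

For each block and each initial state in $N^{-3}\mathbb Z^2\cap[-N^2,N^2]^2$, form the likelihood ratio of that block. Let $S$ be the event that one of these ratios exceeds $y$. Markov's inequality gives $Q(S)\le CN^{11}/y$.

Under $P$, condition on the path and the noise before a block. Rounding the true initial state changes the law of the block by at most $Cn^{3/2}N^{-3}\le1/(2j)$ in total variation. The ratio at the rounded state thus exceeds $y$ with conditional probability at least $1/(2j)$. Some block succeeds with probability at least $1-e^{-2}$, and all of the rounded states lie in the square with probability tending to 1. Hence $P(S)\ge1/2$, and
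$$
\tfrac12\log\frac{y}{CN^{11}}-\log2\le D[0,N]\le C\log N .
$$
Because $N\le4j^2$, this forces $y<j^K$ for a constant $K\ge1$. Thus $P(\Lambda_n>j^K)<1/j$ for all large $j\ge n$. With $p=1+1/(2K)$, we obtain
$$
E_Q\Lambda_n^p=E_P\Lambda_n^{1/(2K)}\le C\sqrt n. \tag{A.2}
$$

*Step 3: A uniform moment bound.* The scaled states $z_i=(n^{-3/2}X_{in},n^{-1/2}W(in))$ form a Gaussian autoregression whose law does not depend on $n$. Let $g_\rho$ be the $N(0,\rho^2\mathrm{Id})$ density on $\mathbb R^2$. For a sufficiently small fixed $\rho$, the density of $(z_1,\dots,z_{2k})$ is at least $c^k\prod_ig_\rho(z_i)$ for every $k$, and the covariance of $(z_1,z_2)$ is at least $\rho^2\mathrm{Id}$.

Let $\bar\Lambda$ be the likelihood ratio on an interval of length $n$ for the following path. Its two scaled end states are independent with density $g_\rho$, and they are joined by a bridge of the reference process.

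The likelihood ratio on $\bigcup_{i\le k}[(2i-1)n,2in]$ is a conditional expectation of $\Lambda_{2kn}$. By the density bound, it is at least $c^k$ times a product of $k$ independent copies of $\bar\Lambda$. Thus (A.2) gives
$$
(c^pE_Q\bar\Lambda^p)^k\le C\sqrt{2kn}.
$$
Letting $k\to\infty$, we get $E_Q\bar\Lambda^p\le c^{-p}$.

A Gaussian bridge is a linear function of its end states plus an independent process. By the covariance bound, $X$ on $[n,2n]$ is therefore distributed as the path defining $\bar\Lambda$ plus an independent random function. It follows that
$$
\sup_nE_Q\Lambda[n,2n]^p<\infty. \tag{A.3}
$$

*Step 4: Interpolation.* Let $T_t$ be the Ornstein–Uhlenbeck semigroup of the noise, and let $F=\Lambda[n,2n]-1$ at strength $\bar s$. Then $T_tF$ is the same quantity at strength $\bar se^{-2t}$.

A symmetric Markov semigroup extends to a bounded analytic semigroup on $L^p$, $1<p<\infty$, in a sector around the positive real axis (Stein 1970, chap. III). So $\log\|T_tF\|_p$ is subharmonic in such a sector, and by (A.3) it is bounded above uniformly in $n$. By (A.1), it is at most $C-\frac14\log n$ on a fixed ray $[t_0,\infty)$.

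This ray has positive harmonic measure from every point of the slit sector. The two-constants theorem (Ransford 1995, sec. 4.3) therefore gives $\|T_tF\|_p\le Cn^{-c}$ for each fixed $t>0$. Because $z\log z-z+1\le C|z-1|^p$, we conclude that $D_s[n,2n]\le Cn^{-c_0}$.

Finally, the covariance matrix of the state increases with time and has determinant $t^4/12$. The law of the state at time $m$ is thus at most $(n/m)^2$ times its law at time $n$. Lemma A.1(vi) gives $D_s[m,m+n]\le5(n/m)^4D_s[n,2n]$. ∎

### A.3 Perturbing the Path Law

Over long intervals, a slightly nonlinear path law is far from the reference law in total variation. We instead trade each local change in the law for a small local increase in signal strength, in the spirit of Aizenman and Grimmett (1991).

**Lemma A.2.** *Fix $\gamma>0$, $C_0$, and $s<s'$. Let $G\in C^1(\mathbb R)$ satisfy $|G'-1|\le\eta_0=C_0\epsilon^{2\gamma}$. Define $D^G_s$ as in (4), but with $X'=G(w)$ for a standard Brownian motion $w$ and any deterministic initial values. For all sufficiently small $\epsilon$,*
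$$
D^G_s(A)\le D_{s'}(A)+\epsilon^2\qquad\text{whenever }A\subset[0,r],\quad1\le r\le\epsilon^{-2}.
$$

*Proof. Step 1: Transition densities.* Over a time $b$ from the state $(x,v)$, define the scaled increment
$$
y=\big(b^{-3/2}(X_b-x-bv),\ b^{-1/2}(X'_b-v)\big).
$$
It has the law of $(\int_0^1g(B_t)\,dt,\,g(B_1))$, where $B$ is a standard Brownian motion, $g(0)=0$, and $|g'-1|\le\eta_0$. Call its density $q^G$, and let $q$ be the Gaussian density of $\zeta=(\int_0^1B_t\,dt,B_1)$.

Write $B=\zeta_1e_1+\zeta_2e_2+\tilde B$, where $e_1$ and $e_2$ are fixed bounded functions and $\tilde B$ is independent of $\zeta$. Given $\tilde B$, we have $y=\Psi(\zeta)$, where the Jacobian matrix of $\Psi$ is within $C\eta_0$ of the identity. Hence $\Psi$ is a diffeomorphism of $\mathbb R^2$, and
$$
|\Psi^{-1}(y)-y|\le C\eta_0(|y|+\|\tilde B\|_\infty).
$$
Change variables and average over $\tilde B$, whose supremum has Gaussian tails. This gives
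$$
|\log q^G(y)-\log q(y)|\le C\eta_0(1+|y|^2), \tag{A.4}
$$
uniformly in $b$ and the initial state.

Let $\mu^G$ and $\mu$ be the conditional densities of the state at the midpoint of a block given its end states, under the two laws. Put $\eta=\epsilon^\gamma$. Applying (A.4) to the block and its two halves shows that $\mu^G\le(1+\eta)\mu$ whenever the scaled increments of both halves are at most $\log(1/\epsilon)$ in norm. Under the perturbed law, this condition fails with negligible probability.

*Step 2: Replacing one scale.* Let $\nu_j$ be the law obtained by sampling the perturbed process at the multiples of $r2^{-j}$ and joining these states by reference bridges. We compare $\nu_{j+1}$ with $\nu_j$.

For each pair of end states, choose a probability density $\tilde\mu$ with
$$
\min\{\mu^G,(1+\eta)\mu\}\le\tilde\mu\le(1+\eta)\mu,
$$
for example a convex combination of the two bounds. If $2^j$ is at most a fixed power of $1/\epsilon$, then replacing $\mu^G$ by $\tilde\mu$ in all $2^j$ blocks changes $\nu_{j+1}$ negligibly in total variation. By Lemma A.1(ii), it changes the divergence negligibly.

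Now replace $\tilde\mu$ by $\mu$ one block at a time, allowing each block its own signal strength. If $S$ is the strip over the current block, then the divergence is
$$
D(S^c)+E\,D(S\mid Y_{S^c}).
$$
The first term does not depend on the midpoint density or the signal strength in $S$. Neither does the joint law of $Y_{S^c}$ and the end states of the block. Given $Y_{S^c}$, the law of the signal in $S$ under $\tilde\mu$ is therefore at most $1+\eta$ times its law under $\mu$. By Lemma A.1(vi), the divergence does not decrease if we make the replacement and multiply the strength in $S$ by $\Gamma(1+\eta)$.

After all blocks have been treated, the path law is $\nu_j$ and the strength has been multiplied everywhere by $\Gamma(1+\eta)=1+O(\epsilon^{\gamma/2})$. The same argument, with one block and the transition density in place of the midpoint density, passes from $\nu_0$ to the reference law.

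*Step 3: All scales.* Let $J$ be the least integer with $b=r2^{-J}\le\epsilon^3$. The perturbed process and $\nu_J$ can be coupled so that their positions have root mean square difference $O(b^{3/2})$. By Lemma A.1(ii), their divergences differ by $O(rb^{3/2})=O(\epsilon^{5/2})$. Apply Step 2 a total of $J+1=O(\log(1/\epsilon))$ times. Because $\Gamma(1+\eta)^{J+1}\to1$, the final strength is less than $s'$. ∎

### A.4 Proof of Theorem 1(a)

A fainter image can be simulated from a stronger one by a randomization that preserves $Q$. We may therefore assume that $a^2=s\epsilon$ for a fixed $s<s_c$. Until Step 5, let $\kappa=0$. Let $P^{(r)}$ be the law of the image of the first $r\ell$ units of arc length when $\varphi=0$.

Fix $s<s_1<s_2<s_c$, and let $c_0$ be the exponent of Proposition A.1 at $s_2$. We first show that, for every $\gamma\in(0,1/2)$ and all small $\epsilon$,
$$
d_{TV}(P^{(r)},P^{(r/2)})\le Cr^{-c_0/12},\qquad1\le r\le\epsilon^{-2+4\gamma}. \tag{A.5}
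$$
The exponent does not depend on $\gamma$. By increasing $C$, we may assume that $r$ is large.

*Step 1: Comparison with the reference model.* Let $\theta^*$ be the angle stopped on reaching $\pm\epsilon^\gamma$, and continue the resulting curve indefinitely. In rescaled coordinates it is the graph of a function $X_t$, $t\ge0$, with $X'=\epsilon^{-1}\tan\theta^*$. Let $h^*$ be its signal, let $D^*_s(A)$ be the divergence on the time set $A$, and let $\mathcal F_g$ be the history of the curve up to $t=g$.

As a function of $t$, $\theta^*$ is a martingale with quadratic variation $\epsilon^2\sec\theta^*\,dt$ until it is stopped. The probability that it moves by $\epsilon^\gamma/2$ within time $3r$ is thus negligible. We claim that, on the event $|\theta_g^*|\le\epsilon^\gamma/2$,
$$
D^*_{s_1}(g+A\mid\mathcal F_g)\le CD_{s_2}(A)+C\epsilon^2,\qquad A\subset[0,3r]. \tag{A.6}
$$

First we simplify the pen. Because $\psi$ is Lipschitz and $\epsilon|X'|\le2\epsilon^\gamma$, (3) gives, for $t\ge0$,
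$$
h^*(t,x)\le\sqrt{s_1}\big\{\phi(x-X_t)+C\epsilon^\gamma\mathbf 1_{\{|x-X_t|\le2\}}\big\}\le\sqrt{s_1}\,(\phi*\pi)(x-X_t).
$$
Here $\pi$ is a unit mass at 0 plus $C\epsilon^\gamma$ times Lebesgue measure on $[-3,3]$. Convolution with $\pi$ has operator norm at most $1+O(\epsilon^\gamma)$. By Lemma A.1(i) and (v), we may replace $h^*$ by $\phi(x-X_t)$ at a strength $s_1(1+o(1))$.

Next we simplify the path. Put $w=\epsilon^{-1}\int_0^{\theta^*}\sqrt{\cos y}\,dy$. By Itô's formula, until the stopping time $w$ is a standard Brownian motion plus a drift of size $O(\epsilon^{1+\gamma})$. Moreover, $X'=G(w)$ with
$$
G'(w)=\sec^{5/2}\theta^*=1+O(\epsilon^{2\gamma}).
$$
Extend $G$ linearly, and continue $w$ without drift after the stopping time. This changes the path with negligible probability.

The squared drift has integral $O(\epsilon^{2\gamma})$ over time $3r$, so the Girsanov density exceeds 2 with negligible probability. The law of $X$ is thus negligibly close to a law that is at most 3 times the law in Lemma A.2. Now (A.6) follows from Lemma A.1(ii), Lemma A.1(vi), and Lemma A.2.

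*Step 2: Removing a gap.* The signal on $t<0$ has squared norm $O(\epsilon)$. By (A.6) and Proposition A.1, $D^*_{s_1}(-\infty,2r]\le C\log r$. By convexity, the derivative of this divergence with respect to the strength is at most $C\log r$ at $s$.

Divide $[r/6,r/3]$ into $k=\lceil r^{c_0/5}\rceil$ intervals of length $m=r/(6k)$. By Lemma A.1(iii), one of them, say $[g,g+m]$, can be removed at a cost of at most $Ck^{-1}\log r$. The signal on $t\le g$ is determined by $\mathcal F_{g+1}$. Lemma A.1(iv), (A.6), and Proposition A.1 then give
$$
\begin{aligned}
D_s^*(-\infty,2r]&\le D_s^*(-\infty,g]+E\,D_s^*([g+m,2r]\mid\mathcal F_{g+1})+Ck^{-1}\log r\\
&\le D_s^*(-\infty,r/3]+Ck^4r^{-c_0}+C\epsilon^2+Ck^{-1}\log r\\
&\le D_s^*(-\infty,r/3]+Cr^{-c_0/6}.
\end{aligned}
$$

Let $h_v$ be the signal of the first $v\ell$ units of arc length of the stopped curve, for $v=r$ or $r/2$. It equals $h^*$ on $t\le r/3$, and it is at most $h^*\mathbf 1_{\{t\le2r\}}$ everywhere. By the chain rule and Lemma A.1(i), the divergence of the law of $h_v+\xi$ from that of $h^*\mathbf 1_{\{t\le r/3\}}+\xi$ is
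$$
D(h_v)-D^*_s(-\infty,r/3]\le Cr^{-c_0/6}.
$$
Pinsker's inequality and the triangle inequality now prove (A.5), because the stopping has negligible probability.

*Step 3: Erasing the stroke.* Condition on the first $u\ell$ units of the curve. Their ink is a common additive shift, wherever the rest of the curve goes. By the Markov property and invariance under rigid motions,
$$
d_{TV}(P^{(u+r)},P^{(u+r/2)})\le d_{TV}(P^{(r)},P^{(r/2)}).
$$
In particular, self-crossings require no separate treatment.

The whole stroke has rescaled length $T=\tau\sigma^2\epsilon^{-2}$. Let $L$ be the largest number of the form $T2^{-j}$, $j\ge0$, not exceeding $\epsilon^{-2+4\gamma}$. Erasing pieces of length $L/2$ from the end gives
$$
d_{TV}(P^{(T)},P^{(L)})\le C(T/L)L^{-c_0/12}\le C\epsilon^{-4\gamma+(2-4\gamma)c_0/12}.
$$
This tends to 0 if $\gamma$ is fixed sufficiently small. For a fixed $r_0\ge1$, repeated halving and (A.5) give
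$$
d_{TV}(P^{(L)},P^{(r)})\le Cr_0^{-c_0/12}
$$
for some $r\in[r_0,2r_0]$. Conditioning on $\varphi$ shows that these bounds also hold for a random initial direction.

*Step 4: The initial piece.* Let $\varphi$ be uniform. With probability tending to 1, $|\theta-\varphi|\le\epsilon^{1/2}$ on the remaining piece, and we condition on this event. The chi-squared divergence of its image from $Q$ is $E\exp\langle h,\tilde h\rangle-1$, where $h$ and $\tilde h$ are independent copies of the signal.

We always have $\langle h,\tilde h\rangle\le Cr_0$. If the two initial directions differ by more than $\epsilon^{1/4}$, then the supports meet only within distance $C\delta\epsilon^{-1/4}$ of the origin, and $\langle h,\tilde h\rangle=O(\epsilon^{3/4})$. Thus the divergence tends to 0. Letting $\delta\to0$ and then $r_0\to\infty$ proves that $d_{TV}(P_0,Q)\to0$.

*Step 5: General curvature.* The density of the law of $Z$ under $\kappa$, relative to its law under 0, has second moment $\exp(\|\kappa\|^2/\sigma^2)$. This is bounded over $\mathcal K$. Under $\kappa$, the density therefore exceeds $M$ with probability at most $C/M$. Conditioning on the complementary event and using Lemma A.1(vi) gives, for large $M$,
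$$
d_{TV}(P_\kappa,Q)\le C/M+2M\,d_{TV}(P_0,Q).
$$
Let $\delta\to0$ and then $M\to\infty$. ∎

### A.5 Proof of Theorem 1(b)

By the second moment bound just used and the Cauchy–Schwarz inequality, an event whose probability tends to 0 when $\kappa=0$ does so uniformly over $\mathcal K$. We therefore take $\kappa=0$ in Steps 1–3.

*Step 1: The scan.* Put $n=\lceil\log^2(1/\delta)\rceil$. A *candidate* consists of a point $\mathbf p$ with $|\mathbf p|\le\tau+1$, a direction in $[0,2\pi]$, and values $s',\sigma'\in[1/n,n]$. All of its coordinates are required to be multiples of $\delta^3$. The number of candidates is at most a power of $1/\delta$.

For each candidate, use coordinates with origin $\mathbf p$, horizontal axis in the given direction, and units $\ell'=(\delta/\sigma')^{2/3}$ and $\delta$. Compute the reference likelihood ratio $\Lambda_n$ at strength $s'$, keeping only the contribution $\Lambda^\circ$ of paths with $\sup_{t\le n}|X_t|\le n^2$. This statistic depends on the image only in a rectangle of length $n\ell'$ and half-width $(n^2+1)\delta$. Let $\hat S$ be the set of points $\mathbf p$ of candidates for which $\log\Lambda^\circ>n^{3/4}$.

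Given the curve, a candidate whose rectangle contains no ink is accepted with probability at most $\exp(-n^{3/4})$. By a union bound, with probability tending to 1 every point of $\hat S$ is within $\delta^{1/2}$ of the trace of $\alpha$.

*Step 2: Every part of the stroke is found.* Fix $s$ with $s_c<s<\liminf a^2/\epsilon$. Take grid values $s'\in[s,s+\delta^3]$ and $\sigma'$ within $\delta^3$ of $\sigma$.

In the reference model at strength $s'$, we have $E_P\log\Lambda_n\ge f(s)n$ with $f(s)>0$. Also, $E_P\Lambda_n=E_Q\Lambda_n^2\le e^{Cn}$, so $E_P(\log\Lambda_n)_+^2\le Cn^2$. By the Cauchy–Schwarz inequality, $P(\log\Lambda_n>f(s)n/2)\ge c$. Moreover, $\Lambda^\circ\le\Lambda_n$ and $E_P(\Lambda^\circ/\Lambda_n)=E_Q\Lambda^\circ\to1$. Let $\beta(B)$ be the acceptance probability in this model, given that the driving Brownian motion is $B$. We have shown that $E\beta(B)\ge c$ for small $\delta$.

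Let $\mathcal A$ be the event that $\theta$ changes by at most $n\sigma\sqrt{\ell'}$ over every arc of length at most $n\ell'$. Then $P(\mathcal A)\to1$. For an arc starting at $u$, take the candidate nearest to its initial position and direction, and put
$$
B_t=\frac{\theta(u+\ell't)-\theta(u)}{\sigma\sqrt{\ell'}},\qquad X_t=\int_0^tB_v\,dv .
$$
On $\mathcal A$, the point at arc length $u+\ell'v$, $v\le n$, has coordinates
$$
\big(v+O(\epsilon^2n^3),\ X_v+O(\epsilon^2n^4)\big).
$$
Consider the signal of this arc alone, at contrast $\sqrt{s\epsilon}$. By (3), it differs from $\sqrt{s'}\phi(x-X_t)\mathbf 1_{[0,n]}(t)$ by $O(\epsilon n^3)$ on $|x-X_t|\le2$, apart from two end zones of area $O(\epsilon)$ where the difference is bounded. The $L^2$ difference is thus $O(\epsilon^{1/2})$.

Additional ink, whether from a higher contrast or from other parts of the stroke, can only increase $\Lambda^\circ$. Given a curve in $\mathcal A$, the candidate is therefore accepted with probability at least $\beta(B)-O(\epsilon^{1/2})$.

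Now take a group of $n$ such arcs, with starting points spaced $3n\ell'$ apart. Their Brownian motions are independent. On $\mathcal A$, the direction varies by only $O(n^2\epsilon)$ over the group, so the $n$ rectangles are disjoint. The acceptances are then conditionally independent given the curve. The probability that $\mathcal A$ occurs and all $n$ candidates are rejected is at most $(1-c/2)^n$.

A union bound over consecutive groups, together with Step 1, shows that the Hausdorff distance between $\hat S$ and the trace is at most $\delta^{1/2}$ with probability tending to 1.

*Step 3: From the trace to the angle.* Let $\mathcal C_M$ be the set of unit-speed curves on $[0,\tau]$, starting at the origin, such that for all $u$ and $v$,
$$
|\alpha'(u)-\alpha'(v)|\le M|u-v|^{1/3},\qquad|\alpha(u)|\ge u/M,
$$
$$
|\alpha(u)-\alpha(v)|+|\sin(\theta(u)-\theta(v))|\ge|u-v|/M .
$$
These sets increase with $M$ and are compact in $C^1$. Their union contains every curve with a Hölder-$1/3$ tangent that has no self-tangency and does not return to the origin.

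The random stroke has these properties almost surely. Indeed, $\partial_\theta$ and its first two brackets with $\cos\theta\,\partial_x+\sin\theta\,\partial_y$ span $\mathbb R^3$. By the theorem of Hörmander (1967), $(\alpha(u),\theta(u))$ started from a fixed state has a density that is smooth jointly in space and $u>0$.

Restrict to paths whose angle has a given Hölder bound, and to pairs of times separated by a fixed amount. Cover these pairs by $O(b^{-2})$ squares of side $b$. A self-tangency in a square forces the positions at its corner to agree within $O(b)$, and the angles to agree within $O(b^{1/3})$ modulo $\pi$. This has probability $O(b^{7/3})$, so letting $b\to0$ excludes self-tangencies. Similarly, a return to the origin has probability $O(b^2)$ in each of $O(b^{-1})$ time intervals bounded away from 0.

Two curves in $\mathcal C_M$ with the same trace are equal. Near the origin the trace is a single arc, so the curves agree initially. Suppose that they agree up to a time $u\in(0,\tau)$. Near $\alpha(u)$ the trace is a finite union of arcs, and only one of them is tangent to the common velocity. Both curves must continue along that arc at unit speed, so they agree beyond $u$.

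The map from a curve to its trace is thus continuous and injective on the compact set $\mathcal C_M$, and its inverse is uniformly continuous. Choose $M=M_\delta\to\infty$ so slowly that any two curves in $\mathcal C_M$ with traces within Hausdorff distance $3\delta^{1/2}$ satisfy $\|Z-\tilde Z\|_\infty\le1/M$.

From a finite $\delta^{1/2}$-net of $\mathcal C_M$ in the uniform norm, select the curve whose trace is closest to $\hat S$. Let $\hat Z$ be its angle minus its initial angle. Then $\|\hat Z-Z\|_\infty\le1/M$ with probability tending to 1. With $k=\lceil\sqrt M\rceil$, put
$$
\hat\sigma^2=\frac1\tau\sum_{j=1}^k\{\hat Z(j\tau/k)-\hat Z((j-1)\tau/k)\}^2.
$$
This differs by $o_P(1)$ from the same expression computed from $Z$, which converges in probability to $\sigma^2$.

*Step 4: Equivalence.* The image can be simulated exactly from $Z$. For the converse, divide $[0,\tau]$ into $k$ equal intervals, and let $\Pi_k\kappa$ be the function obtained by averaging $\kappa$ over each. Take the $k$ increments of $\hat Z$, add independent $N(0,\rho^2)$ variables, and join the resulting values by Brownian bridges of variance parameter $\sigma^2$.

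With $Z$ in place of $\hat Z$ and $\rho=0$, the output has law (1) with drift $\Pi_k\kappa$. This is within $\|\kappa-\Pi_k\kappa\|/\sigma$ of the desired law in total variation. By relative compactness, that bound tends to 0 uniformly over $\mathcal K$ as $k\to\infty$.

For fixed $k$, the error caused by the added noise does not depend on $\kappa$ and tends to 0 with $\rho$. For fixed $k$ and $\rho$, the error caused by using $\hat Z$ is at most
$$
E\min\{1,\ 2\sqrt k\,\|\hat Z-Z\|_\infty/\rho\},
$$
which tends to 0 uniformly. Letting $\delta\to0$, then $\rho\to0$, and then $k\to\infty$ completes the proof. ∎
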